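# Optimally Sparse Design Matrices for Graph-Structured Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how sparse a matrix with the restricted isometry property (RIP) for the weighted graph model of Hegde, Indyk and Schmidt can be. We read the budgets of the model as upper bounds and require the RIP, with a fixed constant, on differences of model vectors. For every weighted graph, we characterize the achievable numbers of rows and of nonzeros per column, up to constant factors in both. The answer depends only on how many nodes lie near a support.

For connected supports of size $s\ge\log d$ in a square image with $d$ pixels, a matrix with $n$ rows needs $\Theta(1+s^2/n+\log d/\log(n/\log d))$ nonzeros per column, provided $Cs\le n\le d/C$. In this range, every RIP matrix with $O(s)$ rows has a constant fraction of nonzero entries. On a path with $s=d^{\Omega(1)}$, in contrast, $O(s)$ rows and $O(1)$ nonzeros per column suffice.

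## 1. Introduction

Structure in the support of a signal reduces the number of observations needed to recover it. Hegde, Indyk and Schmidt (2015) made this principle efficient for supports that form a few connected pieces of a graph. On an image grid with few clusters, their algorithm recovers $s$ nonzero pixels from $O(s)$ Gaussian observations, and its projection steps take nearly-linear time.

The design matrix remains expensive in one respect: every coordinate enters every observation. The number of nonzeros in a column is the cost of updating the observations when one coordinate changes. It is also the number of sensors that this coordinate must reach. For ordinary sparsity, RIP matrices are known to need many nonzeros per column (Chandar, 2010; Nelson & Nguyen, 2013). Can graph structure reduce this cost, as it reduces the number of rows?

We answer this question for every graph. The answer has three features:

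- *Generality.* It covers all edge weights and model parameters, and the lower bound applies to arbitrary real matrices.
- *Tightness.* Neither the number of rows nor the column sparsity loses a logarithmic factor.
- *Efficiency.* The matching matrices can be sampled in polynomial time and work with the recovery algorithm of Hegde et al.

Section 2 states the results. Sections 3 to 5 develop the ingredients, and the supplementary material contains their proofs.

**Basic notation.** We write $[d]=\{1,\dots,d\}$ and use $\|\cdot\|$ for the Euclidean norm. Logarithms are natural. The $i$-th column of $X$ is $X_i$. A matrix has *column sparsity* $\Delta$ if every column has at most $\Delta$ nonzeros.

**Sparsity models.** Let $G=([d],E)$ have nonnegative edge weights $w$. Let $1\le g\le s\le d$ be integers and let $B>0$. The $(G,s,g,B)$-*weighted graph model* (WGM) is the family $\mathbb M$ of node sets of forests in $G$ with at most $s$ nodes, at most $g$ trees, and weight at most $B$. Its members are *supports*. A *model vector* vanishes outside some support.

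Hegde et al. formally require exactly $s$ nodes and $g$ components. For connected graphs with unit weights and $B\ge s-g$, the two conventions give the same vectors. In general, our construction applies to both, while our lower bound uses the convention above.

## 2. Our contributions

A matrix $X\in\mathbb R^{n\times d}$ has the *$\delta$-RIP* for a family of sets if $\big|\|Xv\|^2-\|v\|^2\big|\le\delta\|v\|^2$ for every $v$ supported on a member of the family. Our lower bound needs less. We say that $X$ has *distortion* $\kappa$ if, after multiplication by a scalar,

$$\|v\|^2\le\|Xv\|^2\le\kappa\|v\|^2 \tag{1}$$

for every difference $v$ of two model vectors.

### 2.1. Tube volumes

We combine the three budgets into one metric.

**Definition 1.** Give each edge $f$ the length $1/s+w(f)/B$. Let $\operatorname{dist}(u,v)$ be the minimum of $1/g$ and the length of a shortest path from $u$ to $v$.

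Thus $\operatorname{dist}(u,v)$ measures the share of the budgets needed to reach $v$ from $u$, either along edges or by opening a new component. The *tube* of radius $r$ around a set consists of all nodes within distance $r$ of it.

**Definition 2.** For real $k>0$, let $V(k)$ be the largest size of a tube of radius $1/k$ around a support. For an integer $\Delta\ge1$, let

$$H(\Delta)=\max_{k\in[\Delta]}\;k\log\frac{V(k)}{k}.$$

The function $V$ is nonincreasing, and $V(k)=d$ for $k\le g$.

### 2.2. The trade-off between rows and nonzeros

For integers $1\le\Delta\le n$ and a constant $c\ge1$, consider the conditions

$$V(c\Delta)\le cn\qquad\text{and}\qquad H(\Delta)\le c\,\Delta\log\frac{en}{\Delta}. \tag{2}$$

The first asks for a row for each node of a tube, up to constants. The tube widens as the columns become sparser. The second compares $H(\Delta)$ with the number of bits that describe the positions and signs in one column.

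**Theorem 3.** *The following hold for every WGM and all integers $1\le\Delta\le n$.*

1. *If a matrix with $n$ rows and column sparsity $\Delta$ has distortion $\kappa$, then (2) holds for a constant $c$ that depends only on $\kappa$.*
2. *If (2) holds, then for every $\delta\in(0,1)$ and integer $t\ge1$ there is a matrix with $O(n)$ rows and column sparsity $O(\Delta)$ that has the $\delta$-RIP for the $(G,ts,tg,tB)$-WGM. The implied constants depend only on $c,\delta,t$. A randomized polynomial-time algorithm outputs such a matrix with probability at least $0.9$.*

A union of two supports belongs to the $(G,2s,2g,2B)$-WGM. So part 2 with $t=2$ gives distortion $(1+\delta)/(1-\delta)$, and the two parts match. Setting $\Delta=n$ also gives the optimal number of rows for each individual graph.

**Corollary 4.** *For $d\ge2$ and fixed $\kappa>1$, the least number of rows of a matrix with distortion $\kappa$ is $\Theta(H(d))$.*

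### 2.3. Consequences for recovery

Consider observations $y=X\beta+\varepsilon$ of a model vector $\beta$. Theorem 12 of Hegde et al. (2015) assumes the RIP, with a suitable fixed constant, for a WGM enlarged by constant factors. It shows that Graph-CoSaMP then returns $\widehat\beta$ with $\|\widehat\beta-\beta\|=O(\|\varepsilon\|)$ in time

$$O\Big((T_X+|E|\log^3d)\log\frac{\|\beta\|}{\|\varepsilon\|}\Big),$$

where $T_X$ is the cost of a matrix-vector product. Our matrices satisfy this hypothesis with $T_X=O(d\Delta)$.

The lower bound does not depend on the decoder. Normalize $X$ so that $\|X\beta\|\le\|\beta\|$ for all model vectors. Suppose that some decoder has error at most $C\|\varepsilon\|$ for all model vectors $\beta$ and all $\varepsilon$. Taking $\varepsilon=X(\beta'-\beta)$ gives $\|\beta-\beta'\|\le C\|X(\beta-\beta')\|$. Moreover, $v=\beta-\beta'$ is a sum of two model vectors with disjoint supports, so $\|Xv\|\le\sqrt2\|v\|$. Hence $X$ has distortion $2C^2$, and part 1 applies.

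### 2.4. Bounds for existing sparsity models

In the examples, all edges have unit weight and $B=s$. Put

$$L=g\log\frac dg,\qquad \Delta_0=\frac{L}{\log(en/L)}.$$

**Corollary 5.** *Fix $\kappa>1$ and a dimension $D\ge2$. There is a constant $C$ such that, for $C(s+L)\le n\le d/C$, the least column sparsity of an $n$-row matrix with distortion $\kappa$ is as in Table 1. On the grid, the lower bound $\Omega((s^D/n)^{1/(D-1)})$ holds even for the average number of nonzeros per column.*

*Table 1. Optimal column sparsity.*

| Model | Graph | Nonzeros per column |
|---|---|---|
| Ordinary sparsity | no edges, $g=s$ | $\Theta(\Delta_0)$ |
| 1D clusters | path | $\Theta(\Delta_0)$ |
| Image clusters | square grid | $\Theta(\Delta_0+s^2/n)$ |
| $D$-dimensional clusters | grid with equal sides | $\Theta(\Delta_0+(s^D/n)^{1/(D-1)})$ |
| Subtrees | complete binary tree, $g=1$, $s\ge\log d$ | $\Theta(s/\log(en/s))$ |

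When $L=O(s)$, the path and the grid both have sample complexity $\Theta(s)$, but their optimal designs differ greatly. On the grid, the density of the Gaussian design can be improved by at most a constant factor. For one interval of length $s=d^{\Omega(1)}$ on the path, constant column sparsity is enough.

### 2.5. Comparison to related work

The closest results concern ordinary sparsity. Chandar (2010) showed that an RIP matrix of order $s$ needs column sparsity $\Omega(\min\{s,d/n\})$. Nelson and Nguyen (2013) proved the lower bound in the first line of Table 1 for small RIP constants and $n\le d/\operatorname{polylog}d$. The matching upper bound follows from sparse Johnson–Lindenstrauss bounds and a net argument (Kane & Nelson, 2014; Cohen, 2016). That line of the table is therefore essentially known. Our Lemma 8 uses their idea that many columns cannot share a heavy pattern. We include a proof because we need all parameter ranges.

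For general models, Bourgain, Dirksen and Nelson (2015) obtain $s+\log|\mathbb M|$ rows and $\log|\mathbb M|$ nonzeros per column, up to polylogarithmic factors. This gives no saving for image clusters, where $\log|\mathbb M|=\Omega(s)$. Theorem 3 shows that no saving is possible with $O(s)$ rows, and determines what additional rows buy. Indyk and Razenshteyn (2013) study tree and block models under the $\ell_1$ version of the RIP, which permits much sparser matrices.

For the WGM itself, Barik, Honorio and Tawarmalani (2017) and Barik and Honorio (2018) bound the number of observations from below. They use specially constructed graphs and random designs, and do not consider column sparsity.

Our matrix modifies the stacked hash tables of Charikar, Chen and Farach-Colton (2002) and Kane and Nelson (2014) by forbidding certain collisions. Its analysis borrows the lattice net and the split into light and heavy terms from Friedman, Kahn and Szemerédi (1989). It also uses the pathwise Doob inequality of Acciaio et al. (2013).

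## 3. Supports as short tours

The *cost* of a set of nodes is the minimum of $\sum_i\operatorname{dist}(x_i,x_{i+1})$ over its orderings $x_1,x_2,\dots$. By the triangle inequality, passing to a subset cannot increase the cost. Up to constant factors, the WGM consists of the sets of bounded cost.

**Lemma 6.** *Let $t\ge1$ be an integer.*

- *(a) Every support of the $(G,ts,tg,tB)$-WGM has cost less than $5t$.*
- *(b) Every set of cost less than $1$ is contained in a support of $\mathbb M$.*
- *(c) Every set of cost less than $t$ is a union of $t$ sets of cost less than $1$.*

## 4. The lower bound

A tour can afford about $k$ detours of length $1/k$. Inside a tube of that radius, the graph therefore places no restriction on supports of size about $k$.

**Lemma 7.** *For every $k\ge1$ there is a set $U$ with $|U|\ge V(k)/5$ such that any $\max\{2,\lfloor k/2\rfloor\}$ or fewer nodes of $U$ lie in a union of two supports.*

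We apply the following bound to the columns indexed by $U$.

**Lemma 8.** *Let $X\in\mathbb R^{n\times m}$ have column sparsity $\Delta\le n$ and satisfy (1) for all $j$-sparse vectors, where $j\ge2$.*

- *(a) If $j>72\kappa\Delta$, then $m\le20\kappa n$.*
- *(b) If $j\le\max\{2,\Delta\}$, then $j\log(m/j)\le c_1\Delta\log(en/\Delta)$, where $c_1$ depends only on $\kappa$.*

**Proof of Theorem 3, part 1.** Lemma 7 with $k=150\kappa\Delta$ and Lemma 8(a) give $V(150\kappa\Delta)\le100\kappa n$.

Next let $k\in[\Delta]$ and $j=\max\{2,\lfloor k/2\rfloor\}$, so that $k/3\le j\le2k$. Lemmas 7 and 8(b) give

$$k\log\frac{V(k)}k\le k\log\frac{10|U|}{j}\le\Delta\log10+3c_1\Delta\log\frac{en}\Delta.$$

Both conditions in (2) follow for large enough $c=c(\kappa)$. ∎

## 5. A matching construction

Independent hashing does not attain the lower bound. If an interval of length $s$ is hashed into $O(s)$ buckets, the fullest bucket grows with $s$, which violates the RIP when the number of tables is constant. We instead hash by properly coloring an auxiliary graph. This bounds the load of every bucket on every support.

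Throughout this section, assume (2). Set $b=5t$, and let $\mathcal F$ be the family of sets of cost less than $b$. By Lemma 6, $\mathcal F$ contains the $(G,ts,tg,tB)$-WGM, and

$$\text{a tube of radius }r\text{ around a member of }\mathcal F\text{ has at most }bV(1/r)\text{ nodes.} \tag{3}$$

Let $q$ be the power of two in $[en/\Delta,\,2en/\Delta)$, and put

$$k_0=\lceil c\Delta\rceil,\qquad k=3bk_0,\qquad N=kq.$$

Then $k=O(\Delta)$ and $N=O(n)$. Since $N\ge bcn\ge bV(k_0)$, every member of $\mathcal F$ has at most $N$ nodes.

### 5.1. The conflict graph

The first condition in (2) lets us control the loads.

**Lemma 9.** *There is a graph $\Gamma$ on $[d]$ of maximum degree less than $q$ such that every member of $\mathcal F$ that is independent in $\Gamma$ has at most $k$ nodes. It can be constructed in polynomial time.*

### 5.2. Counting small sets

Together with the second condition, it also bounds the number of sets of each size.

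**Lemma 10.** *There is a constant $A=A(c,t)$ such that, for $k\le m\le N$, at most $(eN/m)^{Am}$ members of $\mathcal F$ have at most $m$ nodes.*

The proof encodes a tour separately at each distance scale. All scales share one length budget, so their number does not enter the bound.

### 5.3. The matrix

**Algorithm 1: ColoredSketch**

1. **Input:** $\Gamma$, $q$, and a number $R$ of tables.
2. Independently for each $a\in[R]$, visit the nodes in index order. Give node $i$ a color $h_a(i)\in[4q]$, chosen uniformly among those not used by its earlier neighbors in $\Gamma$.
3. Draw independent uniform signs $\sigma_{a,i}$.
4. **Return** the matrix with rows indexed by $[R]\times[4q]$ whose column $i$ has the entry $\sigma_{a,i}/\sqrt R$ in row $(a,h_a(i))$ for each $a$, and zeros elsewhere.

**Theorem 11.** *For a sufficiently large integer $\lambda=\lambda(A,\delta)$, Algorithm 1 with $R=\lambda k$ returns a matrix with the $\delta$-RIP for $\mathcal F$ with probability at least $0.9$.*

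This matrix has $4\lambda N=O(n)$ rows and column sparsity $\lambda k=O(\Delta)$, which proves part 2 of Theorem 3.

To prove Theorem 11, we insert the coordinates of a vector in order of decreasing magnitude. The error in its squared norm is then a martingale. The small increments concentrate. The large increments are few, and Lemma 9 prevents them from accumulating in one row.

## 6. Further questions

**Weaker guarantees.** Our lower bound uses both inequalities in (1). It does not cover guarantees for one signal at a time, or stable recovery when only the column norms are bounded. We have not determined the optimal column sparsity in those settings, or the optimal dependence on $\delta$.

**Fast dense matrices.** We count nonzeros, and a dense matrix may still admit fast multiplication. Hegde et al. use such matrices for $s\le d^{1/2-\mu}$. It would be interesting to know whether tube volumes also govern products of a few sparse matrices.

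# Supplementary material

## A. Proofs for Sections 3 and 4

### A.1. Proof of Lemma 6

(a) The edges of the forest have total length at most $2t$. Traverse each tree, using every edge twice. Moving between trees takes at most $tg-1$ steps of distance at most $1/g$. The total is less than $5t$.

(b) Take an optimal ordering. Join consecutive nodes by a shortest path if their distance is less than $1/g$, and call the other steps jumps. Suppose there are $j$ jumps, and the paths use $a$ edges of total weight $W$, counted with multiplicity. Then

$$a/s+W/B+j/g<1.$$

Since $g\le s$, this gives $j+1\le g$, $a+j+1\le s$ and $W\le B$. The resulting subgraph has at most $j+1$ components and $a+j+1$ nodes. A spanning forest of it meets all three budgets.

(c) Give each node its cumulative distance along an optimal ordering, and group the nodes by the integer part of this number. ∎

### A.2. Proof of Lemma 7

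Split a support attaining $V(k)$ into five sets of cost less than $1$. One of them, $P$, has a tube $U$ of radius $1/k$ with at least $V(k)/5$ nodes.

Inserting a node of $U$ into an ordering directly after its nearest node of $P$ adds at most $2/k$ to the cost. Hence any $\lfloor k/2\rfloor$ or fewer nodes of $U$ have cost less than $2$, and lie in two supports by Lemma 6. Any two nodes lie in two supports because singletons are supports. ∎

### A.3. Proof of Lemma 8

First suppose that $j<9\kappa$, which concerns only part (b). The columns have norm at most $\sqrt\kappa$ and pairwise distance at least $\sqrt2$. Comparing volumes in each $\Delta$-dimensional coordinate subspace gives $m\le\binom n\Delta(1+\sqrt{2\kappa})^\Delta$, which proves (b) in this case.

Now let $j\ge9\kappa$, and put

$$p=\Big\lfloor\frac{j}{9\kappa}\Big\rfloor\ge\frac j{18\kappa},\qquad \tau=1+\Big\lfloor\frac{4\Delta}p\Big\rfloor.$$

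Assign each row independently and uniformly to one of $p$ parts. This cuts every column into $p$ pieces. Call a piece *good* if it has at most $\tau$ nonzeros and squared norm at least $1/(4p)$.

A given nonzero entry shares its piece with at most $\Delta/p$ other nonzeros in expectation. By Markov's inequality, its piece has at most $\tau$ nonzeros with probability at least $3/4$. Each column has squared norm at least $1$, of which the pieces of squared norm below $1/(4p)$ carry at most $1/4$. So the expected total squared norm of all good pieces is at least $m/2$.

For each nonempty set $I$ of rows, fix a $1/2$-net of the unit sphere of $\mathbb R^I$ with at most $5^{|I|}$ points. Label a good piece $x$ of a column $X_i$ by its support $I$ and the net point $z$ nearest to $x/\|x\|$. Then

$$\langle X_i,z\rangle^2=\langle x,z\rangle^2\ge\tfrac12\|x\|^2\ge\frac1{8p}.$$

By (1), the sum of $\langle X_i,z\rangle^2$ over any $j$ or fewer columns is at most $\kappa$. Since $j>8\kappa p$, fewer than $j$ columns use any one label. The pieces with that label therefore have total squared norm at most $2\kappa$.

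A label can occur only if $I$ lies in one part, which has probability $p^{1-|I|}$. Taking expectations gives

$$m\le4\kappa p\sum_{i=1}^{\tau}\binom ni\Big(\frac5p\Big)^i.$$

In case (a), $p>4\Delta$. Thus $\tau=1$ and $m\le20\kappa n$.

In case (b), $p\le\Delta$ and so $\tau\le5\Delta/p$. Therefore

$$m\le j\Big(\frac n\Delta\Big)^{\tau}\sum_{i\ge0}\frac{(5\Delta/p)^i}{i!}\le j\Big(\frac{en}\Delta\Big)^{5\Delta/p}\le j\Big(\frac{en}\Delta\Big)^{90\kappa\Delta/j}.\qquad∎$$

## B. The conflict graph and the counting bound

In this section, $r=1/k_0$.

### B.1. Proof of Lemma 9

While some ball of radius $r/2$ contains at least $q$ unassigned nodes, assign $q$ of them to a new *cell*. Call the nodes that remain at the end *loose*. In $\Gamma$, join two nodes if they share a cell, or if both are loose and their distance is at most $r/2$. The stopping rule ensures that all degrees are less than $q$.

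Let $Q\in\mathcal F$ be independent in $\Gamma$. It meets each cell at most once. Every cell that it meets lies in its tube of radius $r$. By (3) and (2), it meets at most $bV(k_0)/q\le bk_0$ cells.

The loose nodes of $Q$ have pairwise distances above $r/2$ and cost less than $b$, so there are at most $2bk_0$ of them. Hence $|Q|\le3bk_0=k$. ∎

### B.2. Proof of Lemma 10

Fix an optimal ordering of a nonempty $Q\in\mathcal F$. The *scale* of a node other than the first is the least $i\ge0$ such that its predecessor is within distance $2^ir$. Put $k_i=k_0/2^i$. All distances are at most $1$, so only scales with $k_i>1/2$ occur. If $j_i$ nodes have scale $i$, then

$$\sum_{i\ge1}2^ij_i\le2bk_0. \tag{4}$$

**Encoding.** Record the first node and declare it *found*. Keep one list for each scale. Whenever a node is found, append to list $i$, in index order, all nodes within distance $2^ir$ of it that have not yet appeared on that list.

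Repeatedly take the first unprocessed entry of the first list that has one, say list $i$. Append a bit to the $i$-th bit string, indicating whether this node belongs to $Q$ and has scale $i$. If it does, declare it found.

By induction along the ordering, every node of $Q$ is found. The process can be replayed from the first node and the bit strings, so these determine $Q$. By (3), the $i$-th string has length at most $N_i=bV(k_i)$, and we pad it with zeros to this length. It contains exactly $j_i$ ones.

**Counting.** Since $d=V(1)\le e^{H(\Delta)}$, there are at most $q^{c\Delta}$ choices for the first node. Since $N_0\le N$ and $j_0\le m$, there are at most $(eN/m)^m$ choices for the string of scale $0$.

For $i\ge1$, let $k'=\min\{\Delta,\max\{1,\lfloor k_i\rfloor\}\}$. Then $k'\le2k_i$ and $c\Delta/k'\le2c\,2^i$. Also $V(k_i)\le V(k')$, where for $k_i<1$ both sides equal $d$. By (2),

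$$N_i\le bk'e^{H(\Delta)/k'}\le2bk_i\,q^{2c2^i}\le k_i\,q^{A_12^i},\qquad A_1=2c+\log(2b).$$

Set $z=q^{-A_1}$. The number of choices for the strings of positive scale, subject to (4), is at most

$$z^{-2bk_0}\prod_{i\ge1}\big(1+z^{2^i}\big)^{N_i}\le q^{2bk_0A_1}\exp\Big(\sum_{i\ge1}k_i\Big)\le q^{2bk_0A_1}e^{k_0}.$$

The total, including the empty set, is at most $q^{O(k)}(eN/m)^m$. Finally, $q^k\le(eN/k)^k\le(eN/m)^m$ for $k\le m\le N$. ∎

## C. Proof of Theorem 11

### C.1. Two properties of the colorings

The nodes that share a row form an independent set of $\Gamma$. Lemma 9 therefore gives the following.

**(P1)** Every row is nonzero on at most $k$ nodes of any member of $\mathcal F$.

The colorings also retain enough randomness.

**(P2)** Conditioned on the colors of any other nodes, a node receives each color with probability at most $1/q$.

To prove (P2), note that a proper coloring has probability $\prod_i1/a_i$, where $a_i>3q$ is the number of colors available when node $i$ is visited. Fix the colors of all nodes but one. At least $3q$ colors complete this to a proper coloring. Switching between two of them changes fewer than $q$ of the numbers $a_i$, each by at most $1$. Their probabilities thus differ by a factor of at most $(1+1/(3q))^q<2$, which proves the bound. Averaging gives it when fewer colors are fixed.

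### C.2. A net and two martingales

Let $\mathcal N$ consist of all $v\in\frac1{4\sqrt N}\mathbb Z^d$ with $\|v\|\le1$ and support in $\mathcal F$. Rounding toward zero moves a unit vector supported on $Q\in\mathcal F$ by at most $1/4$. So the operator norm of $X_Q^\top X_Q-I$ is at most twice the maximum of $\big|\|Xv\|^2-\|v\|^2\big|$ over $\mathcal N$. It suffices to bound this maximum by $\delta/2$.

For $k\le m\le N$, the number of points of $\mathbb Z^m$ with $\ell_1$-norm at most $4\sqrt{Nm}$ is at most

$$2^m\binom{m+\lfloor4\sqrt{Nm}\rfloor}{m}\le\big(10e\sqrt{N/m}\big)^m\le(eN/m)^{4m}.$$

Together with Lemma 10, this shows that

$$\mathcal N\text{ has at most }(eN/m)^{(A+4)m}\text{ vectors with at most }m\text{ nonzeros.} \tag{5}$$

Fix $v\in\mathcal N$. Order its nonzero coordinates by decreasing magnitude, breaking ties by index, and relabel them $1,\dots,p$. Every prefix of $v$ in this order also belongs to $\mathcal N$. With absolute values, maxima and products of vectors taken entrywise, define

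$$u_j=\sum_{i\le j}v_iX_i,\qquad u_j^*=\max_{0\le i\le j}|u_i|.$$

We consider two choices of a sequence $(\phi_j)$:

$$\phi_j=u_{j-1},\qquad\text{or}\qquad\phi_j=u^*_{j-1}\operatorname{sign}(u_{j-1}).$$

In both cases, we replace $\phi_j$ by zero if $\|u_{j-1}^*\|>4$. Put

$$W(v)=\sum_jv_j\langle\phi_j,X_j\rangle=\sum_{j,a}\xi_{j,a},\qquad \xi_{j,a}=\frac{v_j\,\sigma_{a,j}\,\phi_j(a,h_a(j))}{\sqrt R}.$$

We will show that, with probability at least $0.9$, we have $|W(v)|\le\delta/4$ for all $v\in\mathcal N$ and both choices.

Reveal the pairs $(h_a(j),\sigma_{a,j})$ in lexicographic order of $(j,a)$. Each $\xi_{j,a}$ is symmetric given the past. By (P2), the conditional second moments always satisfy

$$\sum_{j,a}\mathbb E[\xi_{j,a}^2\mid\text{past}]\le\sum_j\frac{v_j^2\|\phi_j\|^2}{Rq}\le\frac{16}{\lambda N}. \tag{6}$$

### C.3. Light and heavy terms

For $0\le l\le\log_2q$, define

$$m_l=2^lk,\qquad\mu_l=\lambda N/m_l,\qquad\tau_l=\mu_l^{-1/4}/m_l.$$

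The numbers $\mu_l$ take the values $\lambda,2\lambda,4\lambda,\dots,q\lambda$. We assume $\lambda\ge9$.

Block $0$ consists of the indices $j\le k$. For $l\ge1$, block $l$ consists of those with $m_{l-1}<j\le m_l$. A term $\xi_{j,a}$ of block $l$ is *light* if $|\xi_{j,a}|\le\tau_l$, and *heavy* otherwise. Let $Y_l$ be the sum of the light terms of block $l$, and let $Z_l$ be the number of its heavy terms.

The right side of (6), divided by $\tau_l^2$, equals $16m_l\mu_l^{-1/2}$. By Markov's inequality, this quantity also bounds the sum of the conditional probabilities that the terms of block $l$ are heavy. Using symmetry and $\cosh x\le1+x^2$ for $|x|\le1$, successive conditioning gives

$$\mathbb E\,e^{\pm Y_l/\tau_l}\le e^{16m_l},\qquad\mathbb E\,\mu_l^{Z_l/2}\le e^{16m_l}.$$

Put $K=A+22$. Except with probability $3\mu_l^{-(A+6)m_l}$, we thus have

$$|Y_l|\le K\mu_l^{-1/4}\log\mu_l\qquad\text{and}\qquad Z_l\le2Km_l. \tag{7}$$

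The variables $Y_l$ and $Z_l$ depend on $v$ only through its first $m_l$ entries. By (5), there are at most $\mu_l^{(A+4)m_l}$ such prefixes. Hence (7) holds for all $v$, all $l$ and both choices of $(\phi_j)$, except with probability

$$\sum_l6\mu_l^{-2m_l}\le8/\lambda^2\le0.1.$$

Assume this from now on. The light terms contribute at most

$$K\sum_{i\ge0}(2^i\lambda)^{-1/4}\log(2^i\lambda),$$

which tends to zero as $\lambda$ grows.

For the heavy terms, let $\bar u$ be the last of the vectors $u^*_0,\dots,u^*_{p-1}$ with norm at most $4$. Then $|\phi_j|\le\bar u$ entrywise for every $j$.

*Block $0$.* Suppose that row $x$ contains $z_x$ heavy terms of this block. They come from distinct coordinates, so their values $|v_j|$ sum to at most $\sqrt{z_x}$. The total contribution is at most

$$\frac1{\sqrt R}\sum_x\bar u(x)\sqrt{z_x}\le4\sqrt{Z_0/R}\le\sqrt{32K/\lambda}.$$

*Later blocks.* If block $l\ge1$ is nonempty, then block $l-1$ contains at least $m_l/4$ coordinates, each at least as large in magnitude as those of block $l$. Therefore

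$$\sum_{l\ge1}m_l\max_{j\text{ in block }l}v_j^2\le4.$$

By (7), the sum of $v_j^2$ over the heavy terms of these blocks is at most $8K$. By (P1), the sum of $\bar u(a,h_a(j))^2$ over the same terms is at most $k\|\bar u\|^2\le16k$. By Cauchy–Schwarz, they contribute at most $\sqrt{128K/\lambda}$.

For large enough $\lambda=\lambda(A,\delta)$, these three bounds give $|W(v)|\le\delta/4$.

### C.4. Removing the truncation

We need the pathwise Doob inequality. Let $x_0=0,x_1,\dots,x_p$ be real numbers with running maxima $x_j^*=\max_{i\le j}|x_i|$. Convexity of the absolute value and summation by parts give

$$\begin{aligned}\sum_jx^*_{j-1}\operatorname{sign}(x_{j-1})(x_j-x_{j-1})&\le\sum_jx^*_{j-1}(|x_j|-|x_{j-1}|)\\&=x_p^*|x_p|-\sum_jx_j^*(x_j^*-x_{j-1}^*)\\&\le x_p^*|x_p|-\tfrac12(x_p^*)^2\;\le\;x_p^2-\tfrac14(x_p^*)^2.\end{aligned}\tag{8}$$

We now show by induction on $p$ that every $v\in\mathcal N$ satisfies

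$$\|u_p^*\|\le4\qquad\text{and}\qquad\big|\|Xv\|^2-\|v\|^2\big|\le\delta/2.$$

The case $p=0$ is trivial. For $p\ge1$, the induction hypothesis for the prefix of length $p-1$ shows that no $\phi_j$ was replaced by zero.

All columns have unit norm, so the first choice of $(\phi_j)$ gives $\|Xv\|^2-\|v\|^2=2W(v)$. This proves the second claim. For the second choice, summing (8) over the rows gives

$$\|u_p^*\|^2\le4\|Xv\|^2-4W(v)\le4+3\delta\le16.$$

This completes the induction and proves Theorem 11. ∎

## D. Proofs of the corollaries

### D.1. Proof of Corollary 4

For the upper bound, take $n=\Delta=\lceil H(d)\rceil$. Terms with $k>d$ in Definition 2 are negative, so $H(n)\le H(d)\le n$. It follows that $V(n)\le en$, and (2) holds with $c=e$.

Conversely, a matrix with $n$ rows has column sparsity $n$. If it has distortion $\kappa$, then Theorem 3 gives $H(n)\le cn$ and $V(cn)\le cn$. For $n<k\le cn$, monotonicity gives $k\log(V(k)/k)\le cH(n)$. For $k>cn$, this expression is negative. Hence $H(d)\le c^2n$. ∎

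### D.2. Proof of Corollary 5

The entries of Table 1 change by constant factors when $n$ does, and we may append zero rows to a matrix. So it suffices to solve (2) up to constants, taking $C$ large.

**The common term.** If (2) holds, then $V(c\Delta)<d$ and hence $c\Delta>g$. The term $k=\min\{g,\Delta\}$ gives $H(\Delta)\ge L/c$. The second condition in (2) then implies $\Delta=\Omega(\Delta_0)$.

Conversely, $\Delta_0\ge g$, and every $\Delta\in[\Delta_0,n]$ satisfies $\Delta\log(en/\Delta)\ge L$. This bounds all terms of $H(\Delta)$ with $k\le g$.

It remains to consider $k>g$. The radius $1/k$ then corresponds to $r=s/(2k)$ edges. For $k>s$, we have $V(k)\le s$, and the corresponding terms of $H$ are negative.

**No edges, and the path.** Here $V(k)\le2s$ for $k>g$. Thus (2) holds for $\Delta=\lceil\Delta_0\rceil$ with a constant $c$.

**Grids.** For $g<k\le s$, we claim that

$$V(k)=\Theta\big(\min\{d,\;s^D/k^{D-1}\}\big).$$

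A traversal of a support covers its tube by $O(k)$ balls of radius $O(r)$, which gives the upper bound. For the lower bound, the case of bounded $r$ follows from $V(k)\ge s$. Otherwise take a box with volume a small constant times $\min\{d,sr^{D-1}\}$. A path of at most $s$ nodes can sweep through a sublattice of spacing $\Theta(r)$ and come within distance $r$ of the whole box. If the box has diameter at most $r$, one node suffices.

The first condition in (2) therefore amounts to $\Delta=\Omega((s^D/n)^{1/(D-1)})$. The terms of $H(\Delta)$ with $g<k\le\min\{s,\Delta\}$ are $O(k\log(es/k))=O(\Delta\log(en/\Delta))$, so they impose no further restriction.

Now suppose the columns have $\bar\Delta$ nonzeros on average. At least half of them have at most $2\bar\Delta$. Cut the grid into boxes with side lengths in $[a,2a)$, where $a=\lceil(41\kappa n)^{1/D}\rceil$. Some box contains more than $20\kappa n$ of these sparse columns.

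Any $j$ nodes of this box lie on a walk of length $O(aj^{1-1/D})$: cut the box into about $j$ sub-boxes and visit them in snake order. So they lie in one support whenever $j$ is at most a small constant times $(s^D/n)^{1/(D-1)}$. Lemma 8(a) gives $j\le144\kappa\bar\Delta$ for all such $j\ge2$. Since $\bar\Delta\ge1$, the claimed bound follows.

**Binary trees.** For $1<k\le s$, we have $V(k)=\Theta(\min\{d,s2^r\})$. The degree bound gives the upper estimate, and the top levels of the tree give the lower estimate. The first condition in (2) thus amounts to $\Delta=\Omega(s/\log(en/s))$.

Since $\log d\le s$, every term of $H$ is $O(s)$. For $\Delta=\lceil s/\log(en/s)\rceil$, we have $\Delta\log(en/\Delta)\ge s$, so the second condition holds as well. ∎
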